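# Optimal Coordinate Descent Methods for Structured Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants and for sufficiently small $\epsilon$, how many block queries are needed to find an $\epsilon$-critical point of $f+\phi-h$. Here $f$ is $\mu$-weakly convex with block Lipschitz constants $L_1,\dots,L_m$, $\phi$ is convex and separable, and $h$ is convex. First, we develop a hybrid coordinate descent method that accelerates some blocks and rarely visits the others, yet achieves in expectation half the decrease guaranteed by an exact proximal point step. Second, we build on it a method whose complexity for smooth problems with initial gap $\Delta$ has leading term $O\big(\sum_i\min\{L_i,\sqrt{\mu L_i}\}\,\Delta/\epsilon^2\big)$, and we obtain the corresponding bound for general $\phi$ and $h$. This removes the logarithmic and condition-number factors from the accelerated bounds of Deng and Lan. It can also be smaller, by a factor of order $\sqrt m$, than the better of the known accelerated and non-accelerated bounds. Third, we prove a matching lower bound for all randomized algorithms on high-dimensional blocks, excluding one degenerate configuration.

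## 1 Introduction

Coordinate descent (CD) methods work on one block of variables at a time, so their natural cost is the number of blocks they visit. We study this cost for the problem

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+\phi(x)-h(x),\tag{1}$$

where $f$ is block-wise smooth and $\mu$-weakly convex, $\phi$ is convex and block separable, and $h$ is convex.

Deng and Lan [1] analyzed several CD methods for (1). Their randomized coordinate subgradient method (RCSD) does not use $\mu$. Their accelerated proximal point method (ACPP) applies when $h=0$ and is faster when $\mu\ll L_i$ for all $i$. The table lists the coefficient of $\Delta/\epsilon^2$ in the number of block queries needed for a mean squared residual of $\epsilon^2$. In it, $\tilde L_i=L_i+2\mu$, $\kappa=\tilde L_{\max}/\tilde L_{\min}$, and $L$ is the Lipschitz constant of $\nabla f$.

| Setting | Deng and Lan [1] | This paper |
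|---|---|---|
| $\phi=h=0$ | $\sum_iL_i$ (Theorem 3), or $\log(L/\mu)\sum_i\sqrt{\mu\tilde L_i}$ (Theorem 13) | $\sum_i\min\{L_i,\sqrt{\mu L_i}\}$ |
| $h=0$ | $\kappa\log(L/\mu)\,m\sqrt{\mu\tilde L_{\max}}$ (Theorem 11) | at most $\sum_i\sqrt{\mu\max\{L_i,\mu\}}$ |

The ACPP bounds are stated in [1] with $\mu\|x^0-x^*\|^2+\frac\mu L\Delta$ in place of $\Delta$. Ours hold with either quantity (Corollary 6).

Our first result is a hybrid coordinate descent (HCD) method. Solving a proximal subproblem accurately requires, in general, a visit to every block. This puts a term $m\mu$ in the coefficient, however small most of the $L_i$ are. HCD does not solve the subproblem. It visits a smooth block with $L_i\le\mu$ only $2L_i/\mu$ times on average, and still obtains half of the subproblem's decrease. The analysis compares the iterate with a reference point that receives the same sampling noise as the iterate.

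Our second result is a proximal point method based on HCD. It handles all three terms of (1) and bounds the residual at the point it returns. To see the gain, take $\phi=h=0$, $L_1=m\mu$ and $L_2=\dots=L_m=\mu/\sqrt m$. Both earlier coefficients are at least $m\mu$, even without the logarithm. Ours is at most $2\sqrt m\,\mu$.

Finally, we show that no randomized algorithm has a better dimension-free bound.

**Related work.** Randomized CD was analyzed in [2] for convex problems and in [3] for nonconvex ones. Later work includes cyclic methods [4] and a block difference-of-convex (DC) algorithm [5], whose rates do not improve when $\mu$ is small. To our knowledge, no earlier method attains $\sum_i\min\{L_i,\sqrt{\mu L_i}\}$, even up to logarithms.

Our accelerated update and its treatment of $\phi$ follow [6, 7], and square-root sampling comes from [8, 9]. Solving only the last subproblem accurately, so that the logarithm becomes additive, follows the full-gradient method of Kong, Melo and Monteiro [10]. Li and Sun [11] show that a randomly permuted sweep achieves half of a Moreau envelope gap. Their inequality has the same form as our Theorem 3, but it concerns convex functions and unaccelerated sweeps through all coordinates. Auxiliary sequences that absorb noise are familiar from perturbed iterate analysis [12]. Our optimality measure is a two-parameter version of those in [13, 14].

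For lower bounds, we adapt the chain and the soft projection of Carmon et al. [15, 16], together with the flattened links of Woodworth and Srebro [17]. For one block, the bound $\sqrt{\mu L}\,\Delta/\epsilon^2$ is known for linear-span methods [18], and for randomized methods it is implicit in the construction of Zhang et al. [19]. We claim no novelty for that case.

**Outline of the paper.** Section 2 gives notation and assumptions. Section 3 analyzes HCD, and Section 4 proves the upper bound. Section 5 proves the lower bound, using a construction given in the appendix. Section 6 discusses applications, and Section 7 concludes.

## 2 Notations and Preliminaries

Let $[m]=\{1,\dots,m\}$, partition the identity as $[\mathbf U_1,\dots,\mathbf U_m]$, and write $x_i=\mathbf U_i^Tx$. For $B\subseteq[m]$, let $x_B=\sum_{i\in B}\mathbf U_ix_i$. Vector norms are Euclidean. We assume the following.

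1. $f$ is continuously differentiable, $\|\nabla_if(x+\mathbf U_it)-\nabla_if(x)\|\le L_i\|t\|$ with $L_i>0$, and $f+\frac\mu2\|\cdot\|^2$ is convex, where $\mu\ge0$.
2. $\phi(x)=\sum_i\phi_i(x_i)$, where each $\phi_i$ is proper, closed and convex. There is a given set $\mathcal C\subseteq[m]$ such that $\phi_i=0$ for $i\notin\mathcal C$.
3. $h:\mathbb R^d\to\mathbb R$ is convex.
4. $F(x^0)-F^*\le\Delta<\infty$, where $F^*=\inf F$.

The block proximal mapping is

$$\mathcal P_i(z,r,\gamma)=\arg\min_u\big\{\langle r,u\rangle+\phi_i(u)+\tfrac\gamma2\|u-z\|^2\big\}.$$

By strong convexity, $\tilde z=\mathcal P_i(z,r,\gamma)$ satisfies, for every $w$,

$$\langle r,\tilde z-w\rangle+\phi_i(\tilde z)-\phi_i(w)\le\tfrac\gamma2\big[\|z-w\|^2-\|\tilde z-w\|^2-\|\tilde z-z\|^2\big].\tag{2}$$

A *query to block $i$* returns either $(f(x),\phi(x),\nabla_if(x))$ at a chosen point or one value of $\mathcal P_i$. Evaluations of $h$ and its subgradients are counted separately.

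A random pair $(\hat x,\hat a)$ is *$(\epsilon,\eta)$-critical* if

$$\mathbb E\,\operatorname{dist}^2\big(\nabla f(\hat x)+\partial\phi(\hat x),\ \partial h(\hat a)\big)\le\epsilon^2\qquad\text{and}\qquad\mathbb E\|\hat x-\hat a\|^2\le\eta^2 .$$

We allow $\eta=\infty$. For $h=0$ the condition then reads $\mathbb E\operatorname{dist}^2(0,\partial F(\hat x))\le\epsilon^2$.

Set $\rho=\max\{\mu,\epsilon/\eta\}$ and assume $\rho>0$. The complexity is governed by

$$S=\sum_{i=1}^mc_i,\qquad c_i=\begin{cases}\sqrt{\rho L_i}&\text{if }L_i>\rho,\\ L_i&\text{if }L_i\le\rho,\ i\notin\mathcal C,\\ \rho&\text{if }L_i\le\rho,\ i\in\mathcal C.\end{cases}\tag{3}$$

## 3 Hybrid Coordinate Descent

In this section we consider $\tilde F=\tilde f+\phi$, where $\tilde f$ is $\rho$-weakly convex with block Lipschitz constants $\ell_i$, and $\tilde F$ is bounded below. Algorithm 1 takes plain gradient steps on a set $B$ of smooth blocks and accelerated steps on the other blocks.

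> **Algorithm 1: HCD$(\tilde f,\ell,B,a)$**
>
> **Input:** $B\subseteq[m]\setminus\mathcal C$ and $a\in\operatorname{dom}\phi$.
>
> Set $A=[m]\setminus B$ and $g(x)=\tilde f(x)+\frac\rho2\|x_A-a_A\|^2$.
>
> Set $s_i=\sqrt{1+\ell_i/\rho}$ for $i\in A$, and $s_i=2\ell_i/\rho$ for $i\in B$.
>
> Set $\theta=(2+\sum_is_i)^{-1}$, $p_i=\theta s_i$, $x^0=a$ and $z_A^0=a_A$.
>
> Draw $\tau$ independently, with $\Pr(\tau=k)=\theta(1+\theta)^{-k-1}$ for $k\ge0$.
>
> **For** $k=0,\dots,\tau-1$:
> 1. Set $y_A^k=(1-\theta)x_A^k+\theta z_A^k$ and $y_B^k=x_B^k$. Initialize $x^{k+1}=y^k$ and $z_A^{k+1}=z_A^k$.
> 2. Select block $i$ with probability $p_i$, and no block with the remaining probability.
> 3. If $i\in A$, set $z_i^{k+1}=\mathcal P_i(z_i^k,\nabla_ig(y^k),\rho s_i)$ and $x_i^{k+1}=y_i^k+(z_i^{k+1}-z_i^k)/s_i$.
> 4. If $i\in B$, set $x_i^{k+1}=y_i^k-\nabla_ig(y^k)/(2\ell_i)$.
>
> **Output:** $x^\tau$.

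The function $g$ has block constants $\ell_i+\rho=\rho s_i^2$ on $A$ and $\ell_i$ on $B$. It also satisfies

$$g(y)+\langle\nabla g(y),x-y\rangle\le g(x)+\tfrac\rho2\|x_B-y_B\|^2\qquad\text{for all }x,y.\tag{4}$$

For the analysis, let the loop run forever. Write $r^k=\nabla g(y^k)$, and let $\mathbb E_k$ denote expectation over the selection in iteration $k$. Each iterate takes finitely many values. Fix $w\in\operatorname{dom}\phi$ and define

$$z_B^0=a_B,\qquad z_B^{k+1}=z_B^k-\tfrac\theta\rho r_B^k,\qquad w^k=w+x_B^k-z_B^k .$$

The increments of $z_B^k$ are the conditional means of the increments of $x_B^k$. Thus $w^k$ is $w$ shifted by the accumulated sampling noise. This noise can be large in norm, but the next lemma shows that it costs little in function value.

**Lemma 1.** $\ \mathbb E_k\,g(w^{k+1})\le g(w^k)+\frac\theta{2\rho}\|r_B^k\|^2$.

*Proof.* Let $w'=w^k+\frac\theta\rho r_B^k$. If $i\in B$ is selected, then $w^{k+1}=w'-\mathbf U_ir_i^k/(2\ell_i)$. Otherwise $w^{k+1}=w'$. Since $p_i=2\theta\ell_i/\rho$ on $B$, block smoothness gives

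$$\mathbb E_k\,g(w^{k+1})\le g(w')+\langle\nabla g(w'),w^k-w'\rangle+\tfrac\theta{4\rho}\|r_B^k\|^2 .$$

By (4), the first two terms on the right sum to at most $g(w^k)+\frac{\theta^2}{2\rho}\|r_B^k\|^2$. The claim follows from $\theta\le\frac12$. ∎

To handle $\phi$, define $u_A^0=a_A$, $u_A^{k+1}=(1-\theta)u_A^k+\theta z_A^k$, and

$$\Phi^k=\sum_{i\in A}\big[s_i^{-1}\phi_i(z_i^k)+(1-s_i^{-1})\phi_i(u_i^k)\big].$$

**Lemma 2.** We have $\Phi^0=\phi(a)$, $\phi(x^k)\le\Phi^k<\infty$, and

$$\begin{aligned}\mathbb E_k\big[g(x^{k+1})+\Phi^{k+1}+\tfrac\rho2\|z^{k+1}-w\|^2\big]\le{}&(1-\theta)\big[g(x^k)+\Phi^k\big]+\theta\big[g(w^k)+\phi(w)\big]\\&+\tfrac{(1+\theta)\rho}2\|z^k-w\|^2-\tfrac\theta{2\rho}\|r_B^k\|^2 .\end{aligned}$$

*Proof.* For $i\in A$, induction gives $x_i^k=s_i^{-1}z_i^k+(1-s_i^{-1})u_i^k$ with $z_i^k,u_i^k\in\operatorname{dom}\phi_i$. Since $s_i\ge1$, the first two claims follow.

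Let $\tilde z_i=\mathcal P_i(z_i^k,r_i^k,\rho s_i)$ for $i\in A$. Convexity of $\phi_i$ and $p_i/s_i=\theta$ give

$$\mathbb E_k\Phi^{k+1}\le(1-\theta)\Phi^k+\theta\sum_{i\in A}\phi_i(\tilde z_i).\tag{5}$$

The point $x^{k+1}$ differs from $y^k$ in at most one block, so block smoothness gives

$$\mathbb E_k\,g(x^{k+1})\le g(y^k)+\sum_{i\in A}\Big[\theta\langle r_i^k,\tilde z_i-z_i^k\rangle+\tfrac{\rho p_i}2\|\tilde z_i-z_i^k\|^2\Big]-\tfrac{3\theta}{4\rho}\|r_B^k\|^2.\tag{6}$$

For $i\in A$, multiplying (2) by $\theta$ yields

$$\tfrac\rho2\mathbb E_k\|z_i^{k+1}-w_i\|^2\le\tfrac\rho2\|z_i^k-w_i\|^2+\theta\big[\langle r_i^k,w_i-\tilde z_i\rangle+\phi_i(w_i)-\phi_i(\tilde z_i)\big]-\tfrac{\rho p_i}2\|\tilde z_i-z_i^k\|^2.\tag{7}$$

On $B$ we have the identity

$$\tfrac\rho2\|z_B^{k+1}-w_B\|^2=\tfrac\rho2\|z_B^k-w_B\|^2+\theta\langle r_B^k,w_B-z_B^k\rangle+\tfrac{\theta^2}{2\rho}\|r_B^k\|^2.\tag{8}$$

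Add (5)–(8) and use $\theta\le\frac12$. The left side of the lemma is then at most

$$g(y^k)+\theta\langle r^k,w-z^k\rangle+(1-\theta)\Phi^k+\theta\phi(w)+\tfrac\rho2\|z^k-w\|^2-\tfrac\theta{2\rho}\|r_B^k\|^2 .$$

Checking $A$ and $B$ separately shows that $\theta(w-z^k)=(1-\theta)(x^k-y^k)+\theta(w^k-y^k)$. Moreover, $x_B^k-y_B^k=0$ and $w_B^k-y_B^k=w_B-z_B^k$. Applying (4) twice, we obtain

$$g(y^k)+\theta\langle r^k,w-z^k\rangle\le(1-\theta)g(x^k)+\theta g(w^k)+\tfrac{\theta\rho}2\|w_B-z_B^k\|^2,$$

which completes the proof. ∎

We can now state the main property of HCD.

**Theorem 3.** Algorithm 1 selects block $i$ exactly $s_i$ times in expectation. For every $w$,

$$\mathbb E\,\tilde F(x^\tau)\le\tfrac12\tilde F(a)+\tfrac12\big[\tilde F(w)+\rho\|w-a\|^2\big].\tag{9}$$

*Proof.* The count follows from $\mathbb E\tau=1/\theta$. For (9) we may assume $w\in\operatorname{dom}\phi$. Let $G=g+\phi$ and

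$$E_k=\mathbb E\big[g(x^k)+\Phi^k\big]-G(w),\qquad R_k=\tfrac\theta{2\rho}\sum_{j<k}\mathbb E\|r_B^j\|^2,\qquad W_k=\tfrac\rho2\mathbb E\|z^k-w\|^2+R_k .$$

Lemma 1 gives $\mathbb E\,g(w^k)\le g(w)+R_k$. Lemma 2 therefore implies

$$E_{k+1}+W_{k+1}\le(1-\theta)E_k+(1+\theta)W_k .$$

Multiplying by $(1+\theta)^{-k-1}$ and summing over $k<n$, we get

$$2\sum_{k<n}\Pr(\tau=k)E_k+(1+\theta)^{-n}(E_n+W_n)\le E_0+W_0 .$$

Here $W_n\ge0$, and $E_n\ge\mathbb E\tilde F(x^n)-G(w)$ is bounded below. Letting $n\to\infty$ gives

$$2\big[\mathbb E\tilde F(x^\tau)-G(w)\big]\le\tilde F(a)-G(w)+\tfrac\rho2\|w-a\|^2 .$$

Now (9) follows from $G(w)\le\tilde F(w)+\frac\rho2\|w-a\|^2$. ∎

**Remark 4.** The variance of a step on block $i\in B$ is of order $\theta\|r_i^k\|^2/(\rho\ell_i)$. Comparing with the fixed point $w$ in (4) would charge this variance at curvature $\rho$, which exceeds the available decrease by a factor of order $\rho/\ell_i$. Comparing with $w^k$ charges it at curvature $\ell_i$.

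## 4 Randomized Proximal Point Method for Structured Nonconvex Problems

Algorithm 2 alternates between linearizing $h$ and making one call to HCD. At the end it solves a single subproblem accurately. Let

$$K=\Big\lceil\frac{100\rho\Delta}{\epsilon^2}\Big\rceil,\qquad\Lambda=\sum_{i=1}^m(L_i+2\rho),\qquad J=\Big\lceil6\ln\frac\Lambda\rho\Big\rceil .$$

> **Algorithm 2: HCPP**
>
> Set $a^0=x^0$ and $B=\{i\notin\mathcal C:L_i\le\rho\}$.
>
> **For** $k=0,\dots,K-1$: compute $v^k\in\partial h(a^k)$, let $f_k=f-h(a^k)-\langle v^k,\cdot-a^k\rangle$, and set $a^{k+1}=\mathrm{HCD}(f_k,(L_i),B,a^k)$.
>
> Draw $\hat k$ uniformly from $\{0,\dots,K-1\}$. Set $\hat a=u^0=a^{\hat k}$ and $\hat f=f_{\hat k}+\rho\|\cdot-\hat a\|^2$.
>
> **For** $j=0,\dots,J-1$: set $u^{j+1}=\mathrm{HCD}(\hat f,(L_i+2\rho),\emptyset,u^j)$.
>
> **Output:** $\hat a$ and $\hat x$, where $\hat x_i=\mathcal P_i(u_i^J,\nabla_i\hat f(u^J),\Lambda)$ for all $i$.

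**Theorem 5.** Algorithm 2 returns an $(\epsilon,\eta)$-critical pair. It uses $K$ subgradients of $h$, and its expected number of queries to block $i$ is at most

$$\frac{400\,c_i\Delta}{\epsilon^2}+2(J+3)\sqrt{3+L_i/\rho}.\tag{10}$$

*Proof.* Let $P_k=f_k+\phi+\rho\|\cdot-a^k\|^2$, which is $\rho$-strongly convex, and let $\Gamma_k=P_k(a^k)-\min P_k$. Convexity of $h$ gives $f_k+\phi\ge F\ge F^*$, with equality in the first inequality at $a^k$. By Theorem 3, conditionally on the past,

$$\mathbb E\,F(a^{k+1})\le F(a^k)-\tfrac12\Gamma_k .$$

Summing over $k$ gives

$$\Gamma:=\mathbb E\,\Gamma_{\hat k}\le\frac{2\Delta}K\le\frac{\epsilon^2}{50\rho}.\tag{11}$$

Next write $P=P_{\hat k}=\hat f+\phi$, with minimizer $w^*$ and minimum $P^*$. For $w=\frac23u^j+\frac13w^*$, strong convexity gives

$$P(w)+\rho\|w-u^j\|^2\le\tfrac23P(u^j)+\tfrac13P^*.$$

By Theorem 3, each call in the second loop multiplies the expected gap by at most $\frac56$. Hence

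$$\mathbb E\big[P(u^J)-P^*\big]\le(5/6)^J\,\Gamma\le\rho\Gamma/\Lambda.\tag{12}$$

A convex function with block constants $\ell_i$ has a $(\sum_i\ell_i)$-Lipschitz gradient [2, Lemma 2]. Thus $\hat f$ is convex and $\Lambda$-smooth, and so is $\frac\Lambda2\|\cdot\|^2-\hat f$. By the optimality condition for $\hat x$, the vector

$$e=\nabla\hat f(\hat x)-\nabla\hat f(u^J)-\Lambda(\hat x-u^J)$$

lies in $\partial P(\hat x)$, and it satisfies $\|e\|\le\Lambda\|\hat x-u^J\|$. Smoothness and (2) give $P(\hat x)\le P(u^J)-\frac\Lambda2\|\hat x-u^J\|^2$. Combining these facts with (12) and strong convexity, we obtain

$$\mathbb E\|e\|^2\le2\rho\Gamma,\qquad\mathbb E\|\hat x-\hat a\|^2\le2\,\mathbb E\|\hat x-w^*\|^2+2\,\mathbb E\|\hat a-w^*\|^2\le\frac{8\Gamma}\rho\le\frac{\epsilon^2}{\rho^2}\le\eta^2 .$$

The vector $e-2\rho(\hat x-\hat a)$ belongs to $\nabla f(\hat x)+\partial\phi(\hat x)-v^{\hat k}$. By Minkowski's inequality and (11), its mean squared norm is at most

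$$\big(\sqrt{2\rho\Gamma}+2\sqrt{8\rho\Gamma}\big)^2=50\rho\Gamma\le\epsilon^2 .$$

Finally, block $i$ is visited $Ks_i+J\sqrt{3+L_i/\rho}+1$ times in expectation, where $s_i$ is the parameter of the first loop. A visit costs at most two queries. Since $\rho s_i\le2c_i$ and $s_i\le2\sqrt{3+L_i/\rho}$, we obtain (10). ∎

The next result makes the comparison with ACPP direct.

**Corollary 6.** Let $h=0$ and $\rho=\mu>0$, and let $x^*$ minimize $F$. At the price of doubling the second term of (10), we may replace $\Delta$ in $K$ and in (10) by any upper bound on $\mu\|x^0-x^*\|^2+\frac\mu\Lambda\Delta$. Moreover, $\Lambda\ge L$.

*Proof.* First run the second loop with $\hat a=x^0$. The argument for (12) gives

$$\mathbb EF(u^J)\le\mathbb EP(u^J)\le P^*+\tfrac\mu\Lambda\Delta\le F^*+\mu\|x^0-x^*\|^2+\tfrac\mu\Lambda\Delta .$$

Then start Algorithm 2 from $u^J$. The proof of (11) needs only a bound on the expected initial gap. For the last claim, $f$ has lower curvature $-\mu$ and upper curvature $\Lambda-2\mu$, so $\nabla f$ is $\Lambda$-Lipschitz. ∎

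## 5 Lower Complexity Bound for Randomized Methods

We now show that the coefficient $S$ cannot be improved. The hard instance is built from the following functions, which are constructed in the appendix.

**Lemma 7.** Let $n,T\ge1$ be integers and $N=nT$. There is $\zeta\in(0,1)$ with the following property. For every $D>N$ and every $V=[v_1,\dots,v_N]\in\mathbb R^{D\times N}$ with orthonormal columns, there is a coercive function $Q_V\ge0$ on $\mathbb R^D$ such that:

1. $\nabla Q_V$ is $7$-Lipschitz, $Q_V$ is $3/n^2$-weakly convex, and $Q_V(0)\le11T/n$.
2. If $|\langle v_N,x\rangle|\le\zeta\|x\|$, then $\|\nabla Q_V(x)\|^2\ge1/(256n^3)$.
3. The gradient $\nabla Q_V(x)$ has the form $\beta x+V\xi$. For $n=1$ and $\gamma>0$, so does
$$\arg\min_u\big\{Q_V(u)+5\|u\|^2+\tfrac\gamma2\|u-x\|^2\big\}.$$
In both cases $\beta$, $\xi$ and $Q_V(x)$ depend only on $V^Tx$, $\|x\|$ and $\gamma$. If $|\langle v_k,x\rangle|\le\zeta\|x\|$ for all $k\ge t$, then $\xi_k=0$ for all $k>t$.

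**Theorem 8.** Assume that $\epsilon^2\le10^{-6}\min\{\rho,L_{\min}\}\Delta$, and that $|\mathcal C|\ne1$ or $\sum_iL_i\ge\rho$. Let all blocks have a sufficiently large dimension $D$. Suppose that a randomized algorithm returns an $(\epsilon,\eta)$-critical pair on every instance satisfying Assumptions 1–4. Then on some instance it makes at least $10^{-9}S\Delta/\epsilon^2$ block queries in expectation. This holds even if $h$ is known to the algorithm.

*Proof.* Let $I=\{i\in\mathcal C:L_i\le\rho\}$. If $|I|=1$, the hypothesis implies $\sum_iL_i\ge\rho$, and hence $\sum_i\min\{L_i,\sqrt{\rho L_i}\}\ge\rho$. Removing the element of $I$ from $\mathcal C$ then shrinks the problem class and reduces $S$ by at most a factor of two. So it suffices to prove the bound $10^{-8}S\Delta/\epsilon^2$ when $|I|\ne1$. We take $x^0=0$.

*Step 1: the hard blocks.* Choose $\lfloor|I|/2\rfloor\ge|I|/3$ disjoint ordered pairs $(i,i')$ in $I$. Let $\mathcal H$ consist of all blocks outside $I$ and the first member of each pair. For $i\in\mathcal H$, set

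$$\nu_i=\min\{c_i,\rho\},\qquad n_i=\lfloor c_i/\nu_i\rfloor,\qquad T_i=\lfloor10^{-6}\nu_i\Delta/\epsilon^2\rfloor,\qquad N_i=n_iT_i .$$

Both floors are at least one, and $\sum_{i\in\mathcal H}c_i\ge S/3$. Therefore

$$\bar N:=\sum_{i\in\mathcal H}N_i\ge\frac{10^{-6}}{12}\cdot\frac{S\Delta}{\epsilon^2}.\tag{13}$$

Put $\omega_i=N_i/\bar N$ and $\ell_i=n_i^2\nu_i/10$, and define $\sigma_i>0$ by $\ell_i^2\sigma_i^2=5120\,n_i^3\omega_i\epsilon^2$. Draw independent, uniformly distributed matrices $V_i\in\mathbb R^{D\times N_i}$ with orthonormal columns. Apply Lemma 7 with $(n_i,T_i)$, write $\zeta_i$ for its constant, and let

$$q_i(x_i)=\ell_i\sigma_i^2\,Q_{V_i}(x_i/\sigma_i).$$

Then $q_i$ is $0.3\nu_i$-weakly convex, and $q_i(0)\le563200\,\omega_i\epsilon^2T_i/\nu_i\le\omega_i\Delta$. For $i\notin I$ we have $n_i^2\nu_i\le L_i$, so $\nabla q_i$ is $0.7L_i$-Lipschitz. Moreover,

$$|\langle v_{i,N_i},x_i\rangle|\le\zeta_i\|x_i\|\quad\Longrightarrow\quad\|\nabla q_i(x_i)\|^2\ge20\,\omega_i\epsilon^2.\tag{14}$$

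*Step 2: the instance.* Let $\phi_i=q_i+\frac\rho2\|\cdot\|^2$ on $I\cap\mathcal H$, let $\phi_i=\frac\rho2\|\cdot\|^2$ on $I\setminus\mathcal H$, and let $\phi_i=0$ elsewhere. These functions are convex. If $\rho=\mu$, take

$$f(x)=\sum_{i\notin I}q_i(x_i)-\rho\sum_{(i,i')}\langle x_i,x_{i'}\rangle,\qquad h=0 .$$

This $f$ is $\mu$-weakly convex. Otherwise $\rho=\epsilon/\eta$, and we take

$$f(x)=\sum_{i\notin I}\Big[q_i(x_i)+\tfrac{3\nu_i}{20}\|x_i\|^2\Big],\qquad h(x)=\sum_{i\notin I}\tfrac{3\nu_i}{20}\|x_i\|^2+\sum_{i\in I\cap\mathcal H}\tfrac\rho2\|x_i\|^2 .$$

This $f$ is convex. In both cases the block constants of $f$ are at most $L_i$, and $F$ is $\sum_{i\in\mathcal H}q_i$ plus a nonnegative quadratic form. Thus Assumptions 1–4 hold.

In the first case, $\nabla q_i=\nabla_iF$ for $i\notin I$, and $\nabla q_i=\nabla_iF+\nabla_{i'}F$ for each pair. In the second case, $\nabla q_i=\nabla_iF$ on $\mathcal H$, and $\nabla h$ is $\rho$-Lipschitz with $\rho\eta=\epsilon$. In either case an $(\epsilon,\eta)$-critical pair satisfies

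$$\mathbb E\sum_{i\in\mathcal H}\|\nabla q_i(\hat x_i)\|^2\le4\epsilon^2.\tag{15}$$

*Step 3: each query reveals at most one column.* Fix the algorithm's random seed. Halt it with output zero if it attempts more than $M=\lfloor\bar N/2\rfloor$ queries. Associate a *query vector* with each query: the evaluation point for a gradient query, and $\mathbf U_i(z-r/\gamma)$ for $\mathcal P_i(z,r,\gamma)$. Treat the output $\hat x$ as one last query vector.

Run the algorithm against the following auxiliary oracle. On the $t$-th query to block $i$, with vector $x$, the oracle discloses $V_j^Tx_j$ for every $j\in\mathcal H$. If $i\in\mathcal H$ and $t\le N_i$, it also discloses the column $v_{i,t}$. It returns the true answer with the terms $\xi_kv_{i,k}$, $k>t$, deleted. By part 3 of Lemma 7, this answer is a function of the queries and the disclosed data.

Fix $j\in\mathcal H$. For each query vector $x$, let $\mathcal S$ be the span of the $j$-th blocks of earlier query vectors and of the previously disclosed columns of $V_j$. Let $e$ be the normalized component of $x_j$ orthogonal to $\mathcal S$, if that component is nonzero.

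Replacing $V_j$ by $OV_j$, where $O$ is orthogonal and fixes $\mathcal S$ pointwise, changes none of the earlier disclosures. Hence the conditional law of $V_j$ given the past is invariant under such $O$. Since $e$ is determined by the past,

$$\mathbb E\big[\|V_j^Te\|^2\mid\text{past}\big]\le\frac{N_j}{D-\dim\mathcal S}\le\frac{N_j}{D-M-N_j}.$$

Collect these vectors $e$ as the columns of a matrix $E_j$. They are orthonormal, and there are at most $M+1$ of them. For large $D$, Markov's inequality shows that the event

$$\mathcal G=\big\{\|V_j^TE_j\|_F\le\zeta_j/2\ \text{ for all }j\in\mathcal H\big\}$$

has probability at least $\frac34$.

Each query vector satisfies $x_j=E_j\alpha+V_j\alpha'$, where $\alpha'$ is supported on previously disclosed columns. On $\mathcal G$ we have

$$\|x_j\|^2\ge(1-\zeta_j/2)\big(\|\alpha\|^2+\|\alpha'\|^2\big)\ge\tfrac14\|\alpha\|^2 .$$

Consequently, every column not yet disclosed satisfies

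$$|\langle v_{j,k},x_j\rangle|=|\langle v_{j,k},E_j\alpha\rangle|\le\zeta_j\|x_j\|.\tag{16}$$

By part 3 of Lemma 7, all deleted terms vanish on $\mathcal G$. The auxiliary run and the true truncated run therefore coincide on $\mathcal G$.

*Step 4: counting.* Suppose that the expected number of queries is at most $\bar N/8$ on every instance. By Markov's inequality, with probability at least $\frac12$ the event $\mathcal G$ holds and the original algorithm stops within $M$ queries.

On this event, the blocks $i\in\mathcal H$ that received at least $N_i$ queries have total weight $\sum\omega_i\le\frac12$. In every other block of $\mathcal H$ the last column is undisclosed. Then (14) and (16) give $\sum_{i\in\mathcal H}\|\nabla q_i(\hat x_i)\|^2\ge10\epsilon^2$.

The expectation of this sum over the instance and the seed is thus at least $5\epsilon^2$, which contradicts (15). So some instance requires more than $\bar N/8$ queries in expectation, and (13) finishes the proof. ∎

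**Corollary 9.** Assume that $\min\{\rho,L_{\min}\}\Delta/\epsilon^2\ge\max\{10^6,J\}$, and that $|\mathcal C|\ne1$ or $\sum_iL_i\ge\rho$. Then the optimal worst-case expected number of block queries, over all block dimensions, is $\Theta(S\Delta/\epsilon^2)$. In particular, for $\phi=h=0$ and $\rho=\mu$ it is

$$\Theta\Big(\frac\Delta{\epsilon^2}\sum_{i=1}^m\min\{L_i,\sqrt{\mu L_i}\}\Big).$$

*Proof.* Since $\min\{\rho,L_{\min}\}\sqrt{3+L_i/\rho}\le2c_i$, the second term of (10) is $O(c_i\Delta/\epsilon^2)$. Now combine Theorems 5 and 8. For $\mathcal C=\emptyset$ and $\rho=\mu$, the hard instance has $\phi=h=0$. ∎

**Remark 10.** Some exclusion is necessary in Theorem 8. For $m=1$ and $h=0$, the function $f$ is $L_1$-weakly convex however large the stated $\mu$ is.

When $I=\emptyset$, which includes the regime $\mu\ll L_i$ of [1], the hard instance has $\phi=0$ and the bound concerns gradient queries alone. For blocks in $I$ it counts evaluations of the proximal mapping of an unknown $\phi_i$. We do not claim that $c_i=\rho$ is optimal for such blocks when $\phi_i$ is known explicitly, or under the weaker composite subgradient measure used for RCSD.

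## 6 Applications

**Robust regression.** Let $f(x)=\frac1n\sum_j\varphi(a_j^Tx-b_j)$, where $\varphi$ is bounded below, $-\beta\le\varphi''\le1$ and $0<\beta\le1$. If $X$ is the data matrix, we may take $L_i=\|X\mathbf U_i\|^2/n$ and $\mu=\beta\|X\|^2/n$. Features of very different frequencies then give constants on both sides of $\mu$. For example, $L_i=i^{-2}$ and $\mu=1/m$ give $S=O(m^{-1/2}\log m)$, while the RCSD and ACPP coefficients are at least one.

**Sparsity-inducing penalties.** Consider a convex loss with the SCAD penalty, as in [1]. Here $\phi$ is a multiple of the $\ell_1$ norm, and $\nabla h$ is Lipschitz with some constant $\beta$. Taking $\eta=\epsilon/\beta$ in Theorem 5 gives $\mathbb E\operatorname{dist}^2(0,\partial F(\hat x))\le4\epsilon^2$, with $S=\sum_i\sqrt{\beta\max\{L_i,\beta\}}$.

For the largest-$k$ norm penalty, $h$ is neither smooth nor separable, and ACPP does not apply. If $\epsilon\le\eta L_{\min}$, Theorem 5 gives an $(\epsilon,\eta)$-critical pair with leading cost $O\big(\sum_i\sqrt{L_i}\,\Delta\,\eta^{-1/2}\epsilon^{-3/2}\big)$.

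## 7 Conclusion

Under the conditions of Corollary 9, the dimension-free block query complexity of problem (1) is $\Theta(S\Delta/\epsilon^2)$. Each smooth block can be charged the smaller of its accelerated and non-accelerated costs, regardless of how it is coupled to the other blocks. Our results count oracle calls, and the lower bound needs high-dimensional blocks. The complexity for scalar coordinates and the cases left aside in Remark 10 are not settled here.

## Appendix: Construction of the hard function

Fix $n,T\ge1$ and $N=nT$. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{(t-\frac1n)_+,\frac1n\}$. Let $b$ be the continuous function that equals $1$ on $(-\infty,-1]\cup[1,5]$, equals $0$ on $[-\frac12,\frac12]\cup[6,\infty)$, and is affine on the three remaining intervals. With the convention $y_0=6$, set

$$q(y)=\sum_{k=1}^N\Big[\psi(y_{k-1}-y_k)+\frac1{n^2}\int_{y_k}^\infty b(t)\,dt\Big],\qquad y\in\mathbb R^N .$$

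**Lemma 11.** The function $q$ has the following properties.

1. $q\ge0$, $q(0)\le11T/n$, $\nabla q$ is $6$-Lipschitz, and $q$ is $2/n^2$-weakly convex.
2. $\|\nabla q(y)\|_\infty\le2$ and $\langle\nabla q(y),y\rangle\ge-12N$.
3. If $|y_k|\le\frac1{2n}$ for all $k\ge t$, then $\partial_kq(y)=0$ for all $k>t$.
4. If $|y_N|<1$, then $\|\nabla q(y)\|^2\ge1/(16n^3)$.

*Proof.* The function $\psi$ is convex and $1$-smooth, and $b$ is $2$-Lipschitz. Also $\psi(6)\le6/n$ and $\int_0^\infty b\le5$. This gives part 1.

Put $p_k=\psi'(y_{k-1}-y_k)\in[0,\frac1n]$ and $p_{N+1}=0$. Then

$$r_k:=-\partial_kq(y)=p_k-p_{k+1}+b(y_k)/n^2 .$$

This gives part 3 and $|r_k|\le2$. Since $t\psi'(t)\ge0$ and $tb(t)\le6$, we also have

$$\langle\nabla q(y),y\rangle=\sum_kp_k(y_{k-1}-y_k)-6p_1-n^{-2}\sum_ky_kb(y_k)\ge-12N .$$

For part 4, it suffices by Cauchy–Schwarz to find an interval of at most $4n$ indices on which $\sum r_k\ge\frac1{2n}$. Suppose there is none. The identity

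$$\sum_{k=j}^lr_k=p_j-p_{l+1}+n^{-2}\sum_{k=j}^lb(y_k)$$

then has two consequences:

- (a) No interval of at most $4n$ indices contains $2n$ indices with $b(y_k)=1$.
- (b) If $p_j=\frac1n$, then $p_l>0$ for $j<l\le\min\{j+4n,N+1\}$. In particular, $j+4n\le N$.

Let $k\ge0$ be the last index with $y_k>5$, and let $l>k$ be the first later index with $|y_l|<1$. Every index strictly between them has $b=1$, so $l-k\le2n$ by (a). Since $y_k-y_l>4$, some $j\in(k,l]$ has $y_{j-1}-y_j>2/n$, and thus $p_j=\frac1n$.

By (b), the values $y_{j+1},\dots,y_{j+4n}$ decrease in steps larger than $1/n$. At most $2n$ of them lie in $(-1,1)$, and none exceeds $5$. So at least $2n$ of them have $b=1$, which contradicts (a). ∎

*Proof of Lemma 7.* Set

$$G=2\sqrt N,\qquad\lambda=\frac1{6144Nn^3},\qquad R=\frac{2G}\lambda,\qquad\zeta=\frac1{8nR}.$$

Note that $\|\nabla q\|\le G$. Let $\alpha(x)=(1+\|x\|^2/R^2)^{-1/2}$ and $\pi(x)=\alpha(x)x$, so that $\|\pi(x)\|\le R$. Define

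$$Q_V(x)=q(V^T\pi(x))+\tfrac\lambda2\|x\|^2 .$$

The Jacobian of $\pi$ is $H=\alpha(\mathbf I-\pi\pi^T/R^2)$. Its eigenvalues lie in $[\alpha^3,1]$, and $Hx=\alpha^2\pi(x)$. It is $3/R$-Lipschitz, because $\alpha$ is $1/R$-Lipschitz and $\pi\pi^T/R^2$ is $2/R$-Lipschitz. With $y=V^T\pi(x)$, we have

$$\nabla Q_V(x)=HV\nabla q(y)+\lambda x=\Big(\lambda-\frac{\alpha^2\langle y,\nabla q(y)\rangle}{R^2}\Big)x+\alpha V\nabla q(y).\tag{17}$$

*Part 1.* The gradient is Lipschitz with constant $6+3G/R+\lambda\le7$. The map $\pi$ is $1$-Lipschitz and satisfies $\|\pi(x')-\pi(x)-H(x'-x)\|\le\frac3{2R}\|x'-x\|^2$. Together with the weak convexity of $q$, this shows that $Q_V$ is weakly convex with modulus $2/n^2+3G/R\le3/n^2$. Finally, $Q_V(0)=q(0)$.

*Part 2.* The hypothesis gives $|y_N|\le\zeta R<1$. If $\|x\|\ge R$, then $\|\nabla Q_V(x)\|\ge\lambda R-G=G$, which is enough. Otherwise $\alpha^2\ge\frac12$, and Lemma 11 gives

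$$\|\nabla Q_V(x)\|^2\ge\alpha^6\|\nabla q(y)\|^2+2\lambda\alpha^2\langle\nabla q(y),y\rangle\ge\frac1{128n^3}-24\lambda N=\frac1{256n^3}.$$

*Part 3.* For the gradient, the claims follow from (17) and part 3 of Lemma 11, since $\zeta R\le\frac1{2n}$.

Now let $n=1$. The objective in the minimization is strongly convex; let $u$ be its minimizer. Write $\alpha=\alpha(u)$ and $y=V^T\pi(u)$. The coefficient in parentheses in (17) is at least $\lambda-G/R\ge0$. The optimality condition therefore takes the form

$$u=\beta_1x-\beta_2V\nabla q(y),\qquad\beta_1>0,\quad0<\beta_2\le\tfrac1{10},$$

where $\beta_1$ and $\beta_2$ are functions of $\alpha$, $y$ and $\gamma$. Two pairs $(V,x)$ with the same $V^Tx$ and $\|x\|$ are related by an orthogonal map, which also relates their minimizers. Thus $\beta_1$, $\beta_2$ and $y$ depend only on $V^Tx$, $\|x\|$ and $\gamma$.

Lastly, $\alpha\beta_1\|x\|\le\|\pi(u)\|+G\le2R$. Under the hypothesis of part 3, every $k\ge t$ then satisfies

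$$|y_k|\le2\zeta R+\tfrac2{10}<\tfrac12 .$$

Part 3 of Lemma 11 gives $\partial_kq(y)=0$ for all $k>t$. ∎

## References

[1] Q. Deng and C. Lan. Efficiency of coordinate descent methods for structured nonconvex optimization. arXiv:1909.00918, 2019.

[2] Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.* 22, 2012.

[3] A. Patrascu and I. Necoara. Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization. *J. Global Optim.* 61, 2015.

[4] X. Cai, C. Song, S. J. Wright and J. Diakonikolas. Cyclic block coordinate descent with variance reduction for composite nonconvex optimization. *ICML*, 2023.

[5] H. Maskan, P. Halvachi, S. Sra and A. Yurtsever. Randomized block coordinate DC programming. arXiv:2411.11664.

[6] O. Fercoq and P. Richtárik. Accelerated, parallel, and proximal coordinate descent. *SIAM J. Optim.* 25, 2015.

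[7] Z. Qu and P. Richtárik. Coordinate descent with arbitrary sampling I: Algorithms and complexity. arXiv:1412.8060.

[8] Z. Allen-Zhu, Z. Qu, P. Richtárik and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.

[9] Yu. Nesterov and S. U. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. *SIAM J. Optim.* 27, 2017.

[10] W. Kong, J. G. Melo and R. D. C. Monteiro. Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs. *SIAM J. Optim.* 29, 2019.

[11] X. Li and R. Sun. Tight complexity of randomly permuted coordinate descent. arXiv:2612.09654.

[12] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.* 27, 2017.

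[13] K. Sun and X. A. Sun. Algorithms for difference-of-convex (DC) programs based on difference-of-Moreau-envelopes smoothing. arXiv:2104.01470.

[14] Y. Yao, Q. Lin and T. Yang. A note on complexity for two classes of structured non-smooth non-convex compositional optimization. arXiv:2411.14342.

[15] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.

[16] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points II: First-order methods. arXiv:1711.00841.

[17] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[18] D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. arXiv:1901.11224.

[19] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245.
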